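# How Many Rules Does a Bounded Optimal Agent Need?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent that does not know when it will have to act can protect itself by solving its decision problem several times over, first crudely and then with increasing care. Russell and Subramanian [10, 11] used this design to construct *bounded optimal* programs. Their agent runs a sequence of decision rules, each with a known quality and running time, and acts on the best completed rule when the deadline arrives. Under a fixed deadline or a fixed time cost, one rule is optimal. Under a stochastic deadline the optimal sequence, which they find by dynamic programming, may contain every rule available.

We ask how much of this variety is needed. Each rule in a program must be stored, validated and maintained, so a designer would like to know what is lost by keeping only $k$ of them. For qualities in $[0,1]$, a standard rounding argument bounds the loss by $1/k$. Without information about the deadline, that order cannot be improved.

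For the usual deadline distributions the loss is exponentially smaller. Our main result is that *if the deadline has a nondecreasing hazard rate, then for every rule set, some program with at most $k$ rules earns at least $1-2^{-k}$ of the bounded optimal value.* Seven rules therefore always earn more than 99%. The base 2 is best possible for uniform and exponential deadlines. We also determine the order of the required program length for each continuous distribution in this class, and identify exactly those distributions, inside or outside the class, for which short programs work at all.

Earlier work on sequencing computations has mainly sought to find optimal sequences or to bound their time overhead. The doubling schedule of Russell and Zilberstein [12] needs a machine four times faster, and its length grows with the range of running times. Zilberstein, Charpillet and Chassaing [13] optimize sequences for a known deadline distribution, and Delhay et al. [5] treat uniform deadlines both analytically and experimentally. Recent papers [1, 6] evaluate schedules at a random time by the length of the completed computations. For a sufficiently long uniform deadline, the problem becomes a shortest path problem that also arises in reserving machine time [2] and querying language models [7]. Bouchard [4] studies the value of depth in model cascades driven by confidence thresholds. Our question is modelled on the menu-size question for auctions [8]. We know of no earlier logarithmic bound on program length, for a general class of deadlines, that is independent of the rule set and needs no faster machine.

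The paper is organized as follows. We first define the loss due to a limit on program length. We then give a procedure for shortening optimal programs, and analyse it under successively weaker assumptions on the deadline. Proofs appear in the appendix.

## 2 Program Length

We use the model of [10]. The deadline $D$ is a positive, finite random variable with distribution function $P$ and survival function $S=1-P$. A *rule* is a pair $(q,t)$ of positive numbers, its quality and its running time. A *strategy* $s=s_1\ldots s_m$ is a sequence drawn from a finite rule set $\mathbf R$. Its value $V(s)$ is the expected quality of the best rule completed before $D$, counted as zero if there is none.

Deleting a rule that is no better than a predecessor never hurts, so we consider only strategies sorted by increasing quality. Indexing rules by position, put

$$T_j=t_1+\cdots+t_j,\qquad S_j=S(T_j),\qquad \delta_j=q_j-q_{j-1},$$

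with $q_0=T_0=0$. The quality levels in $(q_{j-1},q_j]$ are first reached at time $T_j$. Summing over levels gives

$$V(s)=\sum_{j=1}^m\delta_jS_j.\tag{1}$$

Let $V^*$ be the highest value of any strategy, and $V_k$ the highest value of a strategy with at most $k$ rules.

**Definition 1** *Loss and required length: for a deadline distribution $P$,*

$$\Delta_k=\sup_{\mathbf R:\,V^*>0}\Bigl(1-\frac{V_k}{V^*}\Bigr),\qquad K(\epsilon)=\inf\{k\ge1:\Delta_k\le\epsilon\}.$$

Consider for example a deadline uniform on $[0,10]$, with rules $r_1=(0.5,1)$, $r_2=(0.9,3)$ and $r_3=(1,5)$. The optimal strategy uses all three:

$$V^*=V(r_1r_2r_3)=(.5)(.9)+(.4)(.6)+(.1)(.1)=.70.$$

The best shorter strategies give $V_2=V(r_1r_2)=.69$ and $V_1=V(r_2)=.63$.

The rounding argument mentioned above works as follows. Divide the range of qualities into intervals of length $\eta$, and keep only the first rule of the strategy in each interval. No retained rule is delayed, so at every moment the quality in hand falls by at most $\eta$. We call this *thinning*. For qualities at most 1, it gives $V^*-V_k\le1/k$.

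To see that this order can occur, take the rules $(j/2k,\,3^j)$ for $1\le j\le2k$, and let $D$ be uniform on the $2k$ points $2\cdot3^j$. At the $j$th point, the full sequence has completed rule $j$, and no strategy can have completed a better one. Each omitted rule thus costs at least $1/(2k)^2$, so $V^*-V_k\ge1/(4k)$.

## 3 Constructing Short Programs

### 3.1 Reduced strategies

Call an optimal strategy *reduced* if deleting any one rule lowers its value. Every rule of such a strategy must pay for the delay it imposes on its successors.

**Lemma 1** *In a reduced strategy, $t_1<\cdots<t_m$ and $S_1>\cdots>S_m>0$. For each $j<m$,*

$$\delta_j\,[S_j-S(T_{j+1}-t_j)]>\sum_{l>j}\delta_l\,[S(T_l-t_j)-S_l].\tag{2}$$

Let $G_j=\sum_{l>j}\delta_lS_l$ be the value still to be earned after rule $j$. Thus $G_0=V^*$, and $G_j=0$ for $j\ge m$. A *window* $s[i,l]=s_i\ldots s_l$ is a block of consecutive rules, run as a strategy of its own. It ends at $s_m$ if $l>m$. For $x>0$, let $i(x)$ be the last index with $t_i\le x$, or 1 if there is none. Every rule after $i(x)$ takes longer than $x$.

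**Lemma 2** *For a reduced strategy and any $l\ge i(x)$,*

$$V^*-V(s[i(x),l])\le P(x)V^*+G_l.$$

### 3.2 The construction algorithm

Let *optimize* be any method of finding an optimal strategy, such as the dynamic programs of [10, 11].

**procedure** Shorten$(\mathbf R,P,k)$

1. $s\leftarrow \mathit{optimize}(\mathbf R,P)$.
2. While some rule can be deleted from $s$ without loss, delete it.
3. Return the best window of $s$ with at most $k$ rules.

### 3.3 Results for increasing hazard rates

**Definition 2** *Increasing failure rate (IFR): for every $t\ge0$, the ratio $S(x+t)/S(x)$ is nonincreasing over those $x\ge0$ with $S(x)>0$.*

Equivalently, $\ln S$ is concave [3]. The class includes the uniform, exponential and truncated normal distributions, and the gamma and Weibull distributions of shape at least 1.

Let $u_j=1-S_j/S_{j-1}$ be the probability that rule $j$ is interrupted, given that it starts. Let $b_j=G_j/G_{j-1}$.

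**Lemma 3** *For a reduced strategy under an IFR deadline, the $u_j$ are nondecreasing and $G_j\le S_jV^*$. For each $j<m$,*

$$b_j+\frac{u_j}{u_{j+1}}\le1\qquad\text{and}\qquad b_j+\frac{t_j}{t_{j+1}}\le1.\tag{3}$$

Two nonnegative numbers whose sum is at most 1 have product at most $1/4$. Hence the ratio of remaining value to interruption risk falls by a factor of at least 4 at each step. Rules near the beginning can be dropped because their successors are almost sure to finish. Rules near the end can be dropped because they have little left to earn. Balancing the two losses gives our main result.

**Theorem 1** *For every IFR deadline, every rule set and every $k\ge1$, Shorten returns a strategy of value at least $(1-2^{-k})V^*$. Hence $\Delta_k\le2^{-k}$.*

For $k=1$ the bound is exact whenever $P$ is continuous. Take the rules $(1,t)$ and $(1/S(t'),t')$, and let first $t$ and then $S(t')$ tend to zero. Then $V_1=1$, while $V^*\to2$. For larger $k$, the bound is exact up to a constant factor.

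**Theorem 2** *Suppose that on some interval $[0,x_0]$ the deadline has a Lipschitz density $p$ with $p(0)>0$. Then there is a constant $c>0$ such that $\Delta_k\ge c\,2^{-k}$ for all $k$.*

**Corollary 1** *For an exponential deadline, or a deadline uniform on $[0,b]$, we have $K(\epsilon)=\log_2(1/\epsilon)+O(1)$.*

Theorem 1 also applies when qualities are estimated, as in the construction algorithm of [10]. If every estimate is within $\epsilon_q$ of the truth, then so is the estimated value of every strategy. Running Shorten on the estimates therefore earns at least $(1-2^{-k})V^*-2\epsilon_q$.

### 3.4 Results for individual IFR distributions

An agent that is seldom interrupted early needs even fewer rules. The number is governed by two quantiles. For continuous $P$ and $0<\epsilon<1/2$, define $\tau_-$ and $\tau_+$ by $P(\tau_-)=S(\tau_+)=\epsilon$. Put $\rho=\tau_+/\tau_-$, let $\kappa$ be the unique positive solution of

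$$\rho^{-1/\kappa}+\epsilon^{1/\kappa}=1,\tag{4}$$

and set $\Phi(\epsilon)=\min(\rho,\kappa)$.

**Theorem 3** *For every continuous IFR distribution and every $0<\epsilon<1/2$,*

$$K(2\epsilon)\le\Phi(\epsilon)+3\qquad\text{and}\qquad K(\epsilon^7)\ge\lfloor\Phi(\epsilon)/3\rfloor.$$

This determines $K$ up to an absolute constant factor and a polynomial change in $\epsilon$. Write $L=\ln(1/\epsilon)$. The proof shows that $\ln\rho\le2L$, and in this range (4) gives $\kappa=\Theta\bigl(L/\ln(2+L/\ln\rho)\bigr)$. Substituting the quantiles yields the following orders as $\epsilon\to0$.

| Deadline | Order of $K(\epsilon)$ |
|---|---|
| Gamma or Weibull, shape $\alpha\ge1$ | $L/\ln(1+\alpha)$ |
| Positive constant plus exponential | $L/\ln L$ |
| Positive constant plus Weibull, shape $\alpha>1$ | $L^{1/\alpha}$ |
| Positive constant plus Gompertz | $\ln L$ |
| Uniform on $[a,b]$, $a>0$ | $1$ |

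### 3.5 Results for general deadlines

Without the IFR assumption, short programs can fail completely. What matters is whether the expected time remaining stays bounded as the episode goes on. Define

$$\mu=\sup_{x\ge0:\,S(x)>0}E[D-x\mid D>x].$$

**Theorem 4** *Let $P$ be any deadline distribution. If $\mu<\infty$, then $\Delta_k\to0$. If $\mu=\infty$, then $\Delta_k=1$ for every $k$.*

Under a smoothness condition, the first case always has the rate of Theorem 1, even if the hazard rate decreases or oscillates.

**Theorem 5** *Suppose that $\mu<\infty$, and that the deadline has a positive density $p$ on $[0,\infty)$ with $\ln p$ Lipschitz. Then $\Delta_k=\Theta(2^{-k})$, with constants depending on $P$.*

This covers all finite mixtures of exponentials.

Log-normal and Pareto deadlines have $\mu=\infty$, so no fixed number of rules guarantees a positive fraction of the optimum. In the bad examples, however, $V^*$ is tiny compared with the highest quality. If qualities are bounded and loss is measured additively, logarithmic length again suffices.

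**Theorem 6** *Suppose that the deadline has a bounded unimodal density, and that $E[D^\gamma]<\infty$ for some $\gamma>0$. Then for every rule set with qualities at most 1, some strategy with $O(\log(1/\epsilon))$ rules has value at least $V^*-\epsilon$. The constant depends only on $P$.*

## 4 Summary

We have measured how much variety an uncertain deadline demands of a bounded optimal agent. Under any IFR deadline, each additional rule halves the bound on the loss, however large the rule set. For uniform and exponential deadlines this rate is exact. In general, programs of bounded length approach the optimum uniformly over rule sets precisely when the expected remaining time is bounded.

We have not determined the exact value of $\Delta_k$ for uniform or exponential deadlines when $k\ge2$, nor the best constants in Theorem 3. Our results concern complete rules on one processor. It would be useful to know what replaces the base 2 when rules can run in parallel or reuse part of each other's work.

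## 5 Bibliography

[1] Angelopoulos, S., Bienkowski, M., Dürr, C., and Simon, B. (2024) Contract scheduling with distributional and multiple advice. arXiv:2404.12485.

[2] Aupy, G., Gainaru, A., Honoré, V., Raghavan, P., Robert, Y., and Sun, H. (2019) Reservation strategies for stochastic jobs. In *Proc. IPDPS*.

[3] Barlow, R. E., and Proschan, F. (1965) *Mathematical theory of reliability.* New York: Wiley.

[4] Bouchard, D. (2026) Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350.

[5] Delhay, A., Dauchet, M., Taillibert, P., and Vanheeghe, P. (1999) Maximization of the average quality of anytime contract algorithms over a time interval. In *Proc. IJCAI-99*.

[6] Guo, B., et al. (2026) Are exponential schedules best on average? arXiv:2605.09781.

[7] Guo, D., Wu, J., and Yiu, S. M. (2026) The worst-case expected cost of asking language models in sequence. arXiv:2604.23577.

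[8] Hart, S., and Nisan, N. (2013) The menu-size complexity of auctions. In *Proc. ACM Conference on Electronic Commerce*.

[9] Hart, S., and Nisan, N. (2017) Approximate revenue maximization with multiple items. *Journal of Economic Theory* **172**, 313-347.

[10] Russell, S., and Subramanian, D. (1992) Constructing bounded optimal systems. Manuscript dated 15 October 1992.

[11] Russell, S., and Subramanian, D. (1995) Provably bounded-optimal agents. *Journal of Artificial Intelligence Research* **2**, 575-609.

[12] Russell, S., and Zilberstein, S. (1991) Composing real-time systems. In *Proc. IJCAI-91*.

[13] Zilberstein, S., Charpillet, F., and Chassaing, P. (2003) Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence* **39**, 1-18.

## 6 Appendix I: Proofs of Theorems

In the upper bounds, $s$ is a reduced strategy of length $m$, and $V^*>0$. The ordering of optimal strategies by quality and time, and formula (1), are from [10].

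**Lemma 1** *(The deletion inequality.)*

**Proof:** If $S_m=0$, the last rule could be deleted without loss. Deleting rule $j<m$ moves the levels in $(q_{j-1},q_j]$ from time $T_j$ to time $T_{j+1}-t_j$, and advances all higher levels by $t_j$. Inequality (2) says that this lowers the value. Its right side is nonnegative, so

$$S_j>S(T_j+t_{j+1}-t_j)\ge S_{j+1}.$$

This also forces $t_{j+1}>t_j$. ∎

**Lemma 2** *(The loss of a window.)*

**Proof:** For $i\le l\le m$, formula (1) gives

$$V(s[i,l])=q_{i-1}S(t_i)+\sum_{j=i}^l\delta_jS(T_j-T_{i-1}).\tag{5}$$

We have $q_{i-1}\ge G_0-G_{i-1}$, and the sum is at least $G_{i-1}-G_l$. The loss is therefore at most $P(t_i)(G_0-G_{i-1})+G_l$. For $i=i(x)$, either $t_i\le x$, or $i=1$ and the first term vanishes. ∎

**Lemma 3** *(Reduced strategies under IFR deadlines.)*

**Proof:** Rule $j+1$ starts later than rule $j$ and runs longer, so IFR gives $u_{j+1}\ge u_j$. Comparing the starting times $0$ and $T_j$ gives

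$$S(T_l-T_j)\ge S_l/S_j\qquad(l\ge j).\tag{6}$$

By (5), $V^*\ge V(s[j+1,m])\ge G_j/S_j$ for $j<m$.

Fix $j<m$, and put $\sigma=S(T_{j+1}-t_j)$ and $\xi=1-S_{j+1}/\sigma$. For every $l>j$, IFR gives $S(T_l-t_j)\ge S_l\,\sigma/S_{j+1}$. Since $\delta_jS_j=G_{j-1}-G_j$, inequality (2) implies

$$(1-b_j)(1-\sigma/S_j)\ge b_j(\sigma/S_{j+1}-1).$$

Multiplying by $S_{j+1}/\sigma$ gives $(1-b_j)(u_{j+1}-\xi)\ge b_j\xi$. Here $u_{j+1}>0$ by Lemma 1, so

$$b_j+\xi/u_{j+1}\le1.$$

The number $\xi$ is the probability of interruption in an interval of length $t_j$ that starts after $T_{j-1}$, given survival to its start. Hence $\xi\ge u_j$, which proves the first part of (3).

For the second part, let $a=t_j/t_{j+1}$. Concavity of $\ln S$ gives $\sigma\ge S_j^aS_{j+1}^{1-a}$. Therefore $1-\xi\le(1-u_{j+1})^a\le1-au_{j+1}$, and $\xi/u_{j+1}\ge a$. ∎

**Theorem 1** *(Some window of at most $k$ rules earns $(1-2^{-k})V^*$.)*

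**Proof:** Scale the qualities so that $V^*=1$, let $\epsilon=2^{-k}$, and assume $m>k$. For $0\le i\le m-k$ define

$$h_i=G_i/S_i,\qquad W_i=(1-u_{i+1})q_i+h_i,\qquad B_i=G_{i+k}/S_i.$$

By (5) and (6),

$$V(s[i+1,i+k])\ge W_i-B_i.$$

Let $i$ be the least index with $B_i\le\epsilon/2$. It exists because $B_{m-k}=0$. If $i=0$ we are done, since $W_0=1$. Otherwise we show that one of the windows $s[i,i+k-1]$ and $s[i+1,i+k]$ is good enough.

Write $u=u_i$, $v=u_{i+1}$, $y=u_{i+k}$ and $r=u/v$. By (3), $0<b_i\le1-r$. Hence

$$M:=\frac{G_i}{(1-r)S_{i-1}}=\frac{(1-u)h_i}{1-r}\le h_{i-1}.$$

*The loss at the beginning.* Since $q_{i-1}\ge1-G_{i-1}$ and $h_{i-1}\ge G_{i-1}$,

$$W_{i-1}=(1-u)(q_{i-1}+h_{i-1})+uh_{i-1}\ge1-u(1-M).$$

From $h_{i-1}=(1-u)(\delta_i+h_i)$ we get $W_{i-1}=(1-u)(q_i+h_i)$. Consequently

$$\begin{aligned}
W_i&=(1-v)(q_i+h_i)+vh_i\\
&\ge(1-v)\Bigl(1+\frac{uM}{1-u}\Bigr)+\frac{(v-u)M}{1-u}\\
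&=1-v(1-M).
\end{aligned}$$

Put

$$X=v(1-M)/\epsilon,\qquad Y=B_{i-1}/\epsilon,\qquad z=B_i/B_{i-1}.$$

The two windows lose at most $\epsilon(rX+Y)$ and $\epsilon(X+zY)$ respectively. The choice of $i$ gives $Y>1/2\ge zY$, so $0\le z<1$.

*The product of the losses.* We have the telescoping products

$$B_{i-1}=(1-r)M\prod_{j=i+1}^{i+k-1}b_j,\qquad v=y\prod_{j=i+1}^{i+k-1}\frac{u_j}{u_{j+1}}.$$

By (3), $b_ju_j/u_{j+1}\le1/4$. Also $M(1-M)\le1/4$. Since $\epsilon^2=4^{-k}$, it follows that

$$XY\le(1-r)y.$$

Next, $z=b_{i+k}/(1-u)$. We have $b_{i+k}\le1-y$, by (3) if $i+k<m$, and because $b_m=0$ otherwise. Also $u=rv\le ry$. Thus $z(1-ry)\le1-y$, which rearranges to $y\le(1-z)/(1-rz)$. Therefore

$$XY\le\frac{(1-r)(1-z)}{1-rz}\le\frac{(1-r)(1-z)}{(1-rz)^2}=:Z.$$

*The choice of window.* Let $Y_0=(1-r)/(1-rz)$. Direct calculation gives

$$Y_0(1-zY_0)=Z,\qquad Y_0(1-Y_0)=rZ.$$

Suppose that $Y\ge Y_0$. The function $x(1-zx)$ is nondecreasing while $zx\le1/2$, so $XY\le Z\le Y(1-zY)$. Hence $X+zY\le1$.

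Suppose instead that $Y<Y_0$. The function $x(1-x)$ is decreasing for $x\ge1/2$, so $rXY\le rZ\le Y(1-Y)$. Hence $rX+Y\le1$.

In either case, one of the two windows loses at most $\epsilon$. ∎

**Theorem 2** *(The lower bound $c\,2^{-k}$.)*

**Proof:** We construct $m=k+1$ rules, none of which can be omitted cheaply. Their running times roughly double, while their distances from quality 1 roughly halve. All constants implicit in this proof are absolute.

Put $d_j=4+\min(j,m-j)$ for $0\le j\le m$. For $1\le j<m$, let

$$\theta_j=\frac{\operatorname{sgn}(m-2j)}{d_j},\qquad a_j=\frac{1-\theta_j}{2},\qquad c_j=\frac{1+\theta_j}{2}-\frac1{d_j^2}.$$

Then $a_j$ and $c_j$ lie in $[0.36,0.6]$, and $1-a_j-c_j=d_j^{-2}$. For a small $\tau>0$, set $t_m=\tau$ and $t_j=a_jt_{j+1}$. Set $q_j=1-g_j$, where $g_0=1$, $g_j=c_jg_{j-1}$ for $1\le j<m$, and $g_m=0$.

Because $\theta_{m-j}=-\theta_j$, the $\theta_j$ sum to zero, and $\sum_{l\le j}\theta_l=\ln d_j+O(1)$. Also $\sum_jd_j^{-2}=O(1)$. Taking logarithms of the products that define $t_j$ and $g_{j-1}$ gives, for $1\le j\le m$,

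$$t_j=\Theta(\tau2^{j-m}d_j),\qquad g_{j-1}=\Theta(2^{-j}d_j).$$

Moreover $\delta_j=\Theta(g_{j-1})$ and $T_j\le2.5\,t_j$.

Let $p_0=p(0)$, and let $\lambda$ be the Lipschitz constant. Take $\tau$ small enough that $2.5\tau\le x_0$ and $S(2.5\tau)\ge1/2$.

Obtain any proper subsequence by deleting its missing rules from left to right. When rule $j<m$ is deleted, all later rules are still present, and its own quality increment is at least $\delta_j$. The value therefore falls by at least

$$\delta_j(t_{j+1}-t_j)(p_0-\lambda T_{j+1})-t_j\sum_{l>j}\delta_l(p_0+\lambda T_l).$$

The terms containing $p_0$ sum to

$$p_0(\delta_jt_{j+1}-t_jg_{j-1})=p_0\,t_{j+1}g_{j-1}\,d_j^{-2}=\Theta(p_0\tau2^{-m}).$$

Since $d_l\le4+m-j$ for $l\ge j$, the terms containing $\lambda$ have total magnitude

$$O\Bigl(\lambda t_j\sum_{l\ge j}\delta_lt_l\Bigr)=O\bigl(\lambda\tau^22^{-m}\cdot2^{j-m}(4+m-j)^4\bigr)=O(\lambda\tau^22^{-m}).$$

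For sufficiently small $\tau$, independent of $m$, each such deletion thus loses $\Omega(p_0\tau2^{-m})$. Deleting rule $m$ loses at least $\delta_m/2=\Omega(2^{-m})$. Since $V^*\le1$, the theorem follows. ∎

**Theorem 3** *(The required length for each continuous IFR distribution.)*

**Proof:** *Upper bound.* Let $i=i(\tau_-)$, $n=\lceil\Phi\rceil$ and $l=i+n+1$. The window $s[i,l]$ has at most $\Phi+3$ rules. By Lemma 2, it suffices to show that $G_l\le\epsilon V^*$.

This is immediate if $l\ge m$, and follows from Lemma 3 if $T_l\ge\tau_+$. In the remaining case, $n\tau_-<T_l<\tau_+$. So $n<\rho$, which forces $n\ge\kappa$. Also $t_{i+1}/t_l>1/\rho$. Applying the inequality of arithmetic and geometric means to (3), for $j=i+1,\ldots,l-1$, gives

$$(G_{l-1}/G_i)^{1/n}+(t_{i+1}/t_l)^{1/n}\le1.$$

Hence $G_l/V^*\le(1-\rho^{-1/n})^n\le\epsilon$, by (4) and $n\ge\kappa$.

*Lower bound.* Let $m=\lfloor\Phi/3\rfloor$. We may assume $m\ge2$. Put

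$$\eta=\min\Bigl\{1,\frac{\ln(\rho/m)}m\Bigr\},\qquad \beta=\frac\eta{16},\qquad t_j=\tau_-(1+\eta)^{j-1}.$$

Then $T_m\le m\tau_-e^{\eta m}\le\tau_+$, so every $S_j\ge\epsilon$.

Let $H=-\ln S$, and let $H'$ be its right derivative. Define $y_j=\min\{1,t_jH'(T_j)\}$. By convexity the $y_j$ are nondecreasing, and $t_1H'(t_1)\ge H(t_1)\ge\epsilon$. Thus every $y_j\ge\epsilon$. Choose qualities with increments $\delta_j=\beta^j/y_j$. Then $V^*\le q_m\le1/\epsilon$.

Consider a proper subsequence whose first missing rule is $j$. If $j=m$, it loses $\delta_mS_m\ge\epsilon\beta^m$ against the full sequence. If $j<m$, it reaches no level above $q_{j-1}$ before time $T_{j-1}+t_{j+1}=T_j+\eta t_j$. It therefore loses at least

$$\delta_j[S_j-S(T_j+\eta t_j)]-\sum_{l>j}\delta_l(S_j-S_l).$$

Convexity of $H$ gives

$$S_j-S(T_j+\eta t_j)\ge S_j(1-e^{-\eta y_j})\ge S_j\eta y_j/2,$$

$$S_j-S_l\le S_j\min\{1,H(T_l)-H(T_j)\}\le S_j(l-j)y_l.$$

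The loss is thus at least

$$S_j\beta^j\Bigl(\frac\eta2-\frac\beta{(1-\beta)^2}\Bigr)\ge\epsilon\beta^{j+1}\ge\epsilon\beta^m.$$

Consequently $\Delta_{m-1}\ge\epsilon^2\beta^m$.

It remains to bound $\beta$. Put $\omega=\epsilon^{1/\kappa}$. By (4) and $m\le\kappa$, we have $\omega\le\min\{1,(\ln\rho)/m\}$.

- If $m^2\le\rho$, then $\eta\ge\omega/2$.
- If $m^2>\rho$, then $\omega\le2(\ln m)/m\le2/\sqrt m$, while $\eta\ge1/m$ because $\rho\ge3m$.

In both cases $\eta\ge\omega^2/4$. Convexity also gives

$$\rho\le H(\tau_+)/H(\tau_-)\le\ln(1/\epsilon)/\epsilon\le\epsilon^{-2}.$$

So (4) implies $1\ge\omega^2+\omega\ge2\omega^2$, and therefore $\beta\ge\omega^2/64\ge\omega^{14}$. Since $m\le\kappa/3$, we conclude that $\Delta_{m-1}\ge\epsilon^{2+14/3}>\epsilon^7$. ∎

**Theorem 4** *(The loss tends to zero if $\mu<\infty$, and equals one otherwise.)*

**Proof:** Suppose that $\mu<\infty$. Markov's inequality gives $S(x+2\mu)\le S(x)/2$, and hence

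$$S(x+y)\le\varphi(y)S(x),\qquad\text{where }\varphi(y)=2^{1-y/(2\mu)}.\tag{7}$$

Applying (5) to $s[j+1,m]$ gives $G_j\le\varphi(T_j)V^*$.

Fix $\epsilon>0$, and choose $Y>0$ with $\varphi(Y)\le\epsilon$. Let $J$ be the first index with $T_J\ge Y$, or $m$ if there is none. Then $s[1,J]$ loses at most $\epsilon V^*$. If $J=1$ we are done.

Otherwise $t_{J-1}<Y$. If $D$ is unbounded, put $c=S(Y)$. If $D$ has finite essential supremum $b$, then $2t_{J-1}<T_J<b$, and we put $c=S(b/2)$. In either case $S(t_{J-1})\ge c>0$. Running rule $J-1$ alone shows that $q_{J-1}\le V^*/c$.

Now thin the first $J-1$ rules with intervals of length $\epsilon V^*$, and retain rule $J$. This loses at most another $\epsilon V^*$. Thus $K(2\epsilon)\le\lceil1/(c\epsilon)\rceil+1$, where $c$ depends only on $P$ and $\epsilon$.

Suppose next that $\mu=\infty$. Then $S$ is positive everywhere. For each $y>0$ there are arbitrarily large $x$ with $S(x+y)\ge S(x)/2$. Indeed, if this failed for all $x\ge x_0$, we would have $\mu\le x_0+2y$. We can therefore choose $t_1,t_2,\ldots,t_m$ in turn so that, for $j\ge2$,

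$$S(t_j)\le S(t_{j-1})/2,\qquad S(t_j+T_{j-1})\ge S(t_j)/2.$$

Set $q_j=1/S(t_j)$, in analogy with the equal-revenue distribution of auction theory (see [9]). Each rule contributes at most 1 to any strategy, so $V_k\le k$. In the full sequence $\delta_j\ge q_j/2$, so each rule contributes at least $1/4$. Hence $V_k/V^*\le4k/m$, and $m$ is arbitrary. ∎

**Theorem 5** *(The rate $2^{-k}$ for smooth deadlines.)*

**Proof:** The lower bound is Theorem 2. For the upper bound, let $\lambda$ be the Lipschitz constant of $\ln p$. Constants in this proof depend only on $P$.

The functions $p$ and $S$ are within constant factors of each other, because

$$p(x)/\lambda\le S(x)\le2[S(x)-S(x+2\mu)]\le4\mu e^{2\lambda\mu}p(x).$$

So $\Gamma_j=\sum_{l>j}\delta_lp(T_l)$ satisfies $\Gamma_j=\Theta(G_j)$. For $j<m$, put $a_j=t_j/t_{j+1}$ and $c_j=\Gamma_j/\Gamma_{j-1}$.

By (2) and (7), $\delta_jS_j\ge(1/\varphi(t_j)-1)G_j$, so $G_j\le\varphi(t_j)G_{j-1}$. Hence there is a constant $Y>0$ such that $c_j\le1/4$ whenever $t_j\ge Y$.

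The left side of (2) is at most $\delta_jp(T_j)(t_{j+1}-t_j)e^{\lambda(t_{j+1}-t_j)}$. The right side is at least $t_je^{-\lambda t_j}\Gamma_j$. Therefore

$$a_jc_j\le e^{\lambda t_{j+1}}(1-a_j)(1-c_j).$$

Multiplying by $16a_jc_j$ and using $4c_j(1-c_j)\le1$ gives

$$(4a_jc_j)^2\le f_j:=4a_j(1-a_j)e^{\lambda t_{j+1}}.$$

When $t_{j+1}\le Y$, we have $\ln f_j\le C(t_{j+1}-t_j)$ for a constant $C$. There are three cases.

- If $a_j\le0.9$, then $\ln f_j\le\lambda t_{j+1}\le10\lambda(t_{j+1}-t_j)$.
- If $a_j>0.9$ and $\lambda t_{j+1}\le1$, then $f_j\le0.36e<1$.
- If $\lambda t_{j+1}>1$, then $\ln f_j\le f_j\le4\lambda e^{\lambda Y}(t_{j+1}-t_j)$.

The product of the $f_j$ over any set of such indices is thus at most $e^{CY}$.

Write $\bar t_j=\min(t_j,Y)$. The factor $4c_j\bar t_j/\bar t_{j+1}$ is at most $\sqrt{f_j}$ if $t_{j+1}\le Y$, and at most 1 if $t_j\ge Y$. At most one index remains, and its factor is at most 4. Multiplying over $j=i+1,\ldots,l$ gives

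$$\frac{\bar t_{i+1}}{\bar t_{l+1}}\cdot\frac{\Gamma_l}{\Gamma_i}=O(4^{-(l-i)})\qquad(i\le l<m).$$

Take $i=i(2^{-k}Y)$ and $l=i+k-1$. If $l\ge m$, then $G_l=0$. Otherwise $\bar t_{i+1}/\bar t_{l+1}\ge2^{-k}$, so $G_l=O(2^{-k})V^*$. Finally $P(2^{-k}Y)\le\lambda Y2^{-k}$, and Lemma 2 completes the proof. ∎

**Theorem 6** *(Additive loss with bounded qualities.)*

**Proof:** Let $A=\sup p$ and $\bar p(x)=\sup_{y\ge x}p(y)$. On $[0,T_m]$, the function $\bar p$ is positive and nonincreasing. By unimodality, $p/\bar p$ is nondecreasing there.

Fix $j<m$, and let $\nu$ be the value of $p/\bar p$ at $T_{j+1}-t_j$. Then $p\le\nu\bar p(T_j)$ on $[T_j,T_{j+1}-t_j]$, and $p\ge\nu\bar p(T_{j+1})$ on $[T_{j+1}-t_j,T_{j+1}]$. Keeping only the first term on the right of (2) gives

$$\delta_j(t_{j+1}-t_j)\,\nu\bar p(T_j)>\delta_{j+1}t_j\,\nu\bar p(T_{j+1}).$$

In particular $\nu>0$. Since $x-1\le x^2/4$,

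$$\delta_{j+1}\bar p(T_{j+1})\le\tfrac14(t_{j+1}/t_j)^2\,\delta_j\bar p(T_j).\tag{8}$$

Let $i=i(\epsilon/A)$. By Markov's inequality, we can choose $Y=O(\epsilon^{-1/\gamma})$ with $S(Y)\le\epsilon/2$. If $l>i$ and $S_l\ge\epsilon$, then $t_l\le T_l<Y$ and $\bar p(T_l)\ge\epsilon/(2Y)$. Iterating (8) from $i+1$ to $l$ gives

$$\delta_l\le2(AY/\epsilon)^3\,4^{-(l-i-1)}.$$

The rules with $S_l<\epsilon$ contribute at most $\epsilon$ in total, because $\sum_l\delta_l\le1$. Hence

$$G_{i+n}\le\epsilon+3(AY/\epsilon)^3\,4^{-n}.$$

This is at most $2\epsilon$ for some $n=O(\log(1/\epsilon))$. Since $P(\epsilon/A)\le\epsilon$ and $V^*\le1$, Lemma 2 shows that $s[i,i+n]$ loses at most $3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎
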